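# Dynamic treatment regimes on networks: a sharp threshold for regular inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal value of a dynamic treatment regime is a nonsmooth functional, and standard confidence intervals for it can fail. For independent patients the difficulty disappears asymptotically if the treatment effect depends on a continuous covariate. We determine when this remains true in spatial decision processes, where one regime treats $n$ interacting locations at once. Suppose the locations can be split into clusters of size $r$ by cutting interactions of weight $b(r)/\sqrt r$ per location. Continuous covariates restore regularity in all such processes if and only if $\liminf_{r\to\infty} b(r)/\sqrt{\log\log r}=0$. Below this threshold, which covers every planar map, the Wald interval is asymptotically exact for any horizon and any number of treatments. Above it there are processes with no regular estimator of the optimal value. We also obtain the minimax rate of regret for every nondecreasing $b\ge1$. For bounded $b$ it is $(n\log\log n)^{-1/2}$. We close with examples and open problems.

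## 1 Introduction

A dynamic treatment regime (DTR) specifies how treatment should respond to accumulating information. Before an estimated regime is adopted, one wants to know how much the best regime can achieve and whether one initial decision is better than another. Both questions concern a maximum over treatments. Where treatments tie, the maximum is not differentiable, regular estimators do not exist, and normal approximations fail (Robins, 2004; Hirano and Porter, 2012).

Laber et al. (2014) analyze this problem for $Q$-learning, and two of their remarks motivate this paper. They note that exact ties have probability zero when the tailoring variables are continuous, so that nonregularity then comes from effects that are small relative to the noise. They also pose estimation and inference for *spatial decision processes* as an open problem. There, treatments are applied at many locations, spill over to neighbors, and share a budget.

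Spillover undermines the first remark. The maximum now runs over exponentially many allocations. Two allocations that differ almost everywhere can nearly tie even though every covariate is continuous and the effects vary widely. Whether this happens depends on the geometry of the interactions.

We identify the critical geometry. Let $b(r)/\sqrt r$ bound the interaction per location that is lost by splitting the network into clusters of at most $r$ locations. We show that the worst-case size of the nonregularity is, up to constants,

$$
\rho_n=\min\Big\{1,\ \min_{r=16,\dots,n}\frac{b(r)}{\sqrt{\log\log r}}\Big\}. \tag{1}
$$

Standard inference is valid throughout the class exactly when $\rho_n\to0$, and the minimax regret has order $\rho_n/\sqrt n$.

Section 2 reviews related work and describes the model. Section 3 gives matching bounds on the smoothness of the optimal value. Section 4 derives the consequences for confidence intervals and regret. Section 5 treats particular networks, and Section 6 lists open problems. Proofs are in the Appendix.

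## 2 Review of methods and related results

For independent trajectories, several procedures allow for ties. They include projection intervals (Robins, 2004), the adaptive interval of Laber et al. (2014), online one-step estimation (Luedtke and van der Laan, 2016), and softmax smoothing (Whitehouse et al., 2025). Luedtke and Chambaz (2017) show that regret can be smaller than $n^{-1/2}$. In these settings the maximum is taken separately for each patient history, and the results are averaged.

Work on optimal allocation under interference has concentrated on constructing regimes and bounding their regret (Laber et al., 2018; Viviano, 2019; Ananth, 2026; Gleich et al., 2026; Nar et al., 2026). To our knowledge it does not determine when the unrestricted optimal value is regular. The cost of splitting a network into clusters is familiar from experimental design, where it controls the bias of cluster randomization (Leung, 2022).

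The closest mathematical results are in statistical physics. The optimal value resembles a ground-state energy, covariates resemble a random field, and a kink resembles a first-order phase transition. Imry and Ma (1975) predicted that random fields remove such transitions in one and two dimensions. Aizenman and Wehr (1990) proved this for translation-invariant lattice systems, including some with long-range interactions. On the square lattice, Chatterjee (2018) obtained the rate $(\log\log n)^{-1/2}$ for the Ising model, and Dario, Harel and Peled (2024) obtained $(\log\log n)^{-1/4}$ for general spin systems. The transition survives in three dimensions (Imbrie, 1985; Bricmont and Kupiainen, 1988) and under slowly decaying interactions (Ding, Huang and Maia, 2024).

From this literature we take the idea that a rare fluctuation inside a block can override its boundary, and that it has a chance to do so at many scales. The new points are a recursion for the expected derivative that holds on an arbitrary weighted network, and a matching construction that locates the threshold. That construction uses a hierarchy in the manner of Dyson (1969) and the standard effective-field recursion on a tree.

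### 2.1 Spatial decision processes

Let $S$ be a set of $n\ge16$ locations. A *network* is an array of weights $w_{ss'}=w_{s's}\ge0$ with $w_{ss}=0$ and $\sum_{s'}w_{ss'}\le1$. For $B\subset S$ write $\partial B=\sum_{s\in B,\,s'\notin B}w_{ss'}$. Define

$$
\varepsilon(r)=\min_{\mathcal P}\ \frac1n\sum_{B\in\mathcal P}\partial B,
$$

where $\mathcal P$ ranges over partitions of $S$ into blocks of at most $r$ locations.

At each of $T\le\infty$ stages, every location receives a treatment from a finite set, which may depend on the location and stage. Let $A_s$ be the treatment sequence at $s$. Let $\xi$ collect all randomness revealed after baseline, including any randomization used by the decision maker. Its law is known and may have arbitrary dependence over space and time. It is independent of the baseline covariates. A regime $\pi$ chooses the treatments at each stage from the baseline covariates and the part of $\xi$ revealed so far.

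Location $s$ has observed baseline covariates $Z_s\in\mathbb R^k$ and a vector of local effects

$$
\theta_s(\beta)=\alpha_s(\beta)+\Gamma_s(\beta)Z_s\in\mathbb R^k .
$$

Here $\alpha_s$ and $\Gamma_s$ are known affine functions of $\beta\in\mathbb R^p$, whose true value is $\beta^*$. Further baseline covariates, possibly discrete or spatially correlated, can be conditioned on and absorbed into $\alpha_s$ and $\Gamma_s$. If $y_s(\theta,A,\xi)$ is the mean cumulative outcome at $s$, then the value and optimal value are

$$
v(\pi,\beta)=\frac1n\sum_s\mathbb E_\xi\, y_s\big(\theta(\beta),A^\pi,\xi\big),\qquad V(\beta)=\sup_\pi v(\pi,\beta).
$$

Both refer to the network at hand, so they depend on $Z=(Z_s)$. For a constant $L\ge1$ we assume:

- **(A1)** $|y_s|\le L$, and changing $(\theta_{s'},A_{s'})$ at one location $s'\ne s$ changes $y_s$ by at most $Lw_{ss'}$. The sum $\sum_sy_s$ is twice continuously differentiable in $\theta$. Its gradient in each $\theta_s$ has norm at most $L$, and its Hessian has spectral norm at most $L$.
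- **(A2)** The $Z_s$ are independent. Each has a density supported in the unit ball whose square root is $L$-Lipschitz on $\mathbb R^k$. The maps $\alpha_s,\Gamma_s$ are $L$-Lipschitz, and $\|\Gamma_s(\beta^*)^{-1}\|\le L$.
- **(A3)** $\varepsilon(r)\le b(r)/\sqrt r$ for all $r\ge1$, where $b\ge1$ is nondecreasing.

Assumption (A2) says that each local effect has a continuous modifier. Every network satisfies (A3) for some $b$. Since covariates are bounded, an outcome that is linear in $\theta_s$ can be smoothly truncated outside the relevant range to meet (A1). One example, with $A_s\in\{0,1\}$ and $\beta_2^*,\beta_4^*\neq0$, is

$$
y_s=A_s(\beta_1+\beta_2Z_{s1})+A_s\Big(\sum_{s'}w_{ss'}A_{s'}\Big)(\beta_3+\beta_4Z_{s2}). \tag{2}
$$

When $w=0$ this gives $V(\beta)=n^{-1}\sum_s[\beta_1+\beta_2Z_{s1}]_+$, the nonsmooth term in $Q$-learning.

We also allow a *budget*. In that case the supremum defining $V$ is restricted to regimes with $n^{-1}\sum_s\mathbb E_\xi c_s(A_s)\le\bar c$. Here $0\le c_s\le1$, each location has a treatment sequence of cost zero, and $\bar c\ge1/L$.

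Unless stated otherwise, positive constants $c,C$ depend only on $(L,k,p)$.

## 3 Smoothness of the optimal value

A toy example shows the difficulty. Let $A_s\in\{-1,1\}$ and $\theta_s=\beta+Z_s$, with $|\beta|\le1$ and centered $Z_s$. If $y_s=\theta_sA_s$, then $V(\beta)=n^{-1}\sum_s|\beta+Z_s|$, which has many negligible kinks. Now subtract $4n^{-1}\sum_{s'}|A_s-A_{s'}|$ from $y_s$. It becomes optimal to treat all locations alike, and $V(\beta)=|\beta+\bar Z|$. There is a kink of constant size within $O_P(n^{-1/2})$ of zero.

The next result limits this effect on any network. Define

$$
M_n=\sup_{0<|e|\le n^{-1/4}}\frac{|V(\beta^*+e)-V(\beta^*)-\nabla V(\beta^*)^\intercal e|}{|e|}.
$$

**Theorem 3.1.** *Assume (A1)–(A3), with or without a budget. Then $V$ is almost surely differentiable at $\beta^*$, and $\mathbb E M_n\le C\rho_n$.*

The constant does not depend on the horizon, the number of treatments, or the degrees in the network. Spillovers may have either sign.

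For the converse, fix an integer $m\ge2$ and put $\lambda_j=m^{-j/2}\sqrt{\log(j+2)}$. A network with $n=m^J$ has a *hierarchy of strength* $\rho\in(0,1]$ if the following hold.

- There are nested partitions of $S$ at levels $j=0,\dots,J$, with blocks of size $m^j$.
- There are symmetric weights $w^{(1)},\dots,w^{(J)}\ge0$ with sum at most $w$, and $w^{(j)}$ joins only locations in the same level-$j$ block.
- For each block $Q$ at level $j\ge1$ and each $B\subset Q$ with $|B|\le|Q|/2$,

$$
\sum_{s\in B,\ s'\in Q\setminus B}w^{(j)}_{ss'}\ \ge\ \rho\lambda_j|B|. \tag{3}
$$

**Theorem 3.2.** *Let $n=m^J\ge144$ and $\delta=12/\sqrt n$.*

1. *On any network with a hierarchy of strength $\rho$, there is a process with binary treatments and $k=p=1$ that satisfies (A1)–(A2) with $L=10$ and*
$$
P\Big\{V(\delta)+V(-\delta)-2V(0)\ge\frac{\rho\delta}{200\sqrt m}\Big\}\ge\frac15. \tag{4}
$$
2. *For $m=2$ and every nondecreasing $b\ge1$, some network satisfies (A3) and has a hierarchy of strength $c\rho_n$, where $c$ is an absolute constant.*

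For large $n$, (4) gives $\mathbb EM_n\ge c\rho_n$ at $\beta^*=0$ on the network in part 2. Thus Theorem 3.1 is sharp for every $b$. The process in part 1 has $J+1$ stages. A remark in the Appendix shows that one stage suffices if we may choose the network.

## 4 Confidence intervals

We now allow the network, the process and $\beta^*$ to change arbitrarily with $n$, keeping $(L,k,p)$ fixed. Conclusions that hold along all such sequences are uniform, and in particular they cover local alternatives. We assume that a trial or an earlier period of observation provides a root-$n$ estimator.

- **(A4)** $\sqrt n(\hat\beta-\beta^*)\leadsto N(0,\Sigma)$ with $\Sigma$ positive definite, and $\hat\Sigma\to\Sigma$ in probability.

The estimator may come from the same network and depend on $Z$ in any way.

### 4.1 The Wald interval

Let $\hat\pi$ be a feasible regime with $v(\hat\pi,\hat\beta)\ge V(\hat\beta)-1/n$. Put $\hat G=\nabla_\beta v(\hat\pi,\hat\beta)$, with the regime held fixed, and $G_n=\mathbb E\nabla V(\beta^*)$. Consider

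$$
\mathbb I_n=V(\hat\beta)\pm z_{1-\alpha/2}\sqrt{\hat G^\intercal\hat\Sigma\hat G/n}.
$$

This interval makes no adjustment for the maximization.

**Theorem 4.1.** *Assume (A1)–(A4), with or without a budget. Then:*

1. $\sqrt n\{V(\hat\beta)-V(\beta^*)\}=G_n^\intercal\sqrt n(\hat\beta-\beta^*)+O_P(\rho_n)$ *and* $\hat G=G_n+O_P(\rho_n)$.
2. *The regret satisfies* $V(\beta^*)-v(\hat\pi,\beta^*)=O_P(\rho_n/\sqrt n)$.
3. *If $\rho_n\to0$ and $\liminf|G_n|>0$, then $\mathbb I_n$ covers $V(\beta^*)$ with probability tending to $1-\alpha$. The same holds for $v(\hat\pi,\beta^*)$.*

Fixing the first-stage allocation gives another process satisfying (A1), whose optimal value is the first-stage $Q$-function. Part 1 therefore also applies to the contrast between two given first-stage allocations. In model (2), the first coordinate of $\hat G$ is the fraction of locations treated, so that fraction is stable under estimation error when $\rho_n\to0$.

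### 4.2 The threshold

Since the target depends on the baseline covariates, we define regularity conditionally on them. An estimator $\tilde V$ is *regular at* $\beta^*$ if there is a law $\mathcal L$ with the following property. For every $h$, under $\beta=\beta^*+h/\sqrt n$, the conditional law of $\sqrt n\{\tilde V-V(\beta)\}$ given $Z$ converges weakly to $\mathcal L$ in probability.

For the process of Theorem 3.2, consider the following trial. Give initial treatment $+1$ to $\lfloor n/2\rfloor$ randomly chosen locations and $-1$ to the rest, and randomize later treatments by fair coins. Observe each $y_s$ with independent $N(0,1)$ error. The least squares estimator of $\beta$ is then exactly normal, with variance of order $1/n$.

**Theorem 4.2.** *For this process and trial, with $c>0$ depending only on $m$:*

1. *Every data-dependent regime $\tilde\pi$ satisfies*
$$
\max_{\beta=\pm\delta}P_\beta\big\{V(\beta)-v(\tilde\pi,\beta)\ge c\rho/\sqrt n\big\}\ge c .
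$$
2. *If $\rho$ is bounded away from zero as $n\to\infty$, then no estimator of $V$ is regular at $0$, even along a subsequence.*

**Corollary 4.3.** *Fix $L\ge10$ and a nondecreasing $b\ge1$, and consider the sequences of processes satisfying (A1)–(A4). If*

$$
\liminf_{r\to\infty}\frac{b(r)}{\sqrt{\log\log r}}=0, \tag{5}
$$

*then the Wald interval is asymptotically exact in every such sequence with $\liminf|G_n|>0$. If (5) fails, some such sequence admits no regular estimator of the optimal value. In either case the minimax rate of regret, in probability along $n=2^J$, is $\rho_n/\sqrt n$, and the plug-in regime attains it.*

Under (5), $V(\hat\beta)$ also inherits regularity from $\hat\beta$ along any subsequence on which $G_n$ converges.

## 5 Examples

Call a sequence of networks *regular* if $\mathbb EM_n\to0$ for every sequence of processes on it satisfying (A1)–(A2). Call it *nonregular* if it carries such a sequence of processes and trials with no regular estimator, as in Theorem 4.2. The positive constant $c$ in the weights below is fixed and small enough that row sums are at most one.

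**Corollary 5.1.**

1. *Networks whose positive weights lie on a planar graph are regular, with regret $O_P\{(n\log\log n)^{-1/2}\}$. The same holds for graphs excluding a fixed minor.*
2. *Let $S=\{1,\dots,2^J\}^d$ and $w_{ss'}=c|s-s'|^{-\gamma}$ with $\gamma>d$. Then:*

| Dimension | Regular | Nonregular |
|---|---|---|
| $d=1$ | $\gamma\ge3/2$ | $\gamma<3/2$ |
| $d=2$ | $\gamma>3$ | $\gamma<3$ |
| $d\ge3$ | never | every $\gamma$; also nearest-neighbor weights |

3. *Let $S=\{1,\dots,2^J\}$ and $w_{ss'}=c\,x^{-3/2}\{\log\log(x+15)\}^{\omega}$, where $x=|s-s'|$ and $\omega\ge0$. The network is regular if $\omega<1/2$ and nonregular otherwise. The minimax rate of regret over processes on this network is $n^{-1/2}(\log\log n)^{\min(\omega-1/2,\,0)}$.*

The exponents in part 2 agree with those known for the random field Ising model. Part 3 shows that the iterated-logarithm threshold already appears for locations along a line with a heavy-tailed dispersal kernel.

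The results also apply to contagion. Take a planar graph of bounded degree and a fixed horizon. Suppose the observed state at $s$ evolves as a function of $\theta_s$ and of the states and treatments at $s$ and its neighbors, plus an additive innovation with known law. Suppose that local rewards are bounded, and that rewards and transition functions have bounded first and second derivatives. Then (A1) holds with weights supported on pairs within a bounded graph distance, and $b$ is bounded.

Given $\beta$, the state history and the innovation history determine each other. Hence $V(\beta)$ is the usual optimal value, and $\mathbb I_n$ is valid for it even though the dynamics are estimated. Statements about $v(\hat\pi,\beta^*)$, however, refer to $\hat\pi$ written as a function of the innovations.

## 6 Summary and open problems

Continuous covariates justify standard inference in spatial decision processes up to a cutting cost of order $\sqrt{\log\log r/r}$ per location, and no further. The same quantity determines how much smaller regret can be than estimation error. Near the threshold, convergence can be extremely slow. Projection intervals remain valid on every network and may be preferable in moderate samples.

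Three problems remain open. First, the threshold is exact for the classes defined by (A3) and for the networks in Corollary 5.1(3), but other networks may be smoother than their cutting cost suggests. For the Ising model on the square lattice, the relevant scale is a power of $\log n$ (Ding and Wirth, 2023). We do not have a criterion that is exact for each individual network.

Second, we assume a correct parametric model. Our assumptions exclude discrete states with unknown transition probabilities, and budgets that must hold on every realization.

Third, we assume that $V(\hat\beta)$ can be computed. This can be hard even for planar networks.

## References

Aizenman, M. and Wehr, J. (1990). Rounding effects of quenched randomness on first-order phase transitions. *Comm. Math. Phys.* 130, 489–528.

Alon, N., Seymour, P. and Thomas, R. (1990). A separator theorem for nonplanar graphs. *J. Amer. Math. Soc.* 3, 801–808.

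Ananth, A. (2026). Optimal treatment assignment rules on networked populations. arXiv:2610.32735.

Blumenthal, S. and Cohen, A. (1968). Estimation of the larger of two normal means. *J. Amer. Statist. Assoc.* 63, 861–876.

Bricmont, J. and Kupiainen, A. (1988). Phase transition in the 3d random field Ising model. *Comm. Math. Phys.* 116, 539–572.

Chatterjee, S. (2018). On the decay of correlations in the random field Ising model. *Comm. Math. Phys.* 362, 253–267.

Dario, P., Harel, M. and Peled, R. (2024). Quantitative disorder effects in low-dimensional spin systems. *Comm. Math. Phys.* 405. arXiv:2101.01711.

Ding, J., Huang, F. and Maia, J. (2024). Phase transitions in low-dimensional long-range random field Ising models. Preprint.

Ding, J. and Wirth, M. (2023). Correlation length of the two-dimensional random field Ising model via greedy lattice animal. *Duke Math. J.* 172. arXiv:2011.08768.

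Dyson, F. J. (1969). Existence of a phase-transition in a one-dimensional Ising ferromagnet. *Comm. Math. Phys.* 12, 91–107.

Gleich, A., Laber, E. and Volfovsky, A. (2026). Adaptive policy learning under unknown network interference. arXiv:2605.11191.

Hirano, K. and Porter, J. R. (2012). Impossibility results for nondifferentiable functionals. *Econometrica* 80, 1769–1790.

Imbrie, J. Z. (1985). The ground state of the three-dimensional random-field Ising model. *Comm. Math. Phys.* 98, 145–176.

Imry, Y. and Ma, S. (1975). Random-field instability of the ordered state of continuous symmetry. *Phys. Rev. Lett.* 35, 1399–1401.

Laber, E. B., Lizotte, D. J., Qian, M., Pelham, W. E. and Murphy, S. A. (2014). Dynamic treatment regimes: technical challenges and applications. *Electron. J. Stat.* 8, 1225–1272. arXiv:1006.5831.

Laber, E. B., Meyer, N. J., Reich, B. J., Pacifici, K., Collazo, J. A. and Drake, J. M. (2018). Optimal treatment allocations in space and time for on-line control of an emerging infectious disease. *J. R. Stat. Soc. C* 67.

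Leung, M. P. (2022). Rate-optimal cluster-randomized designs for spatial interference. *Ann. Statist.* 50. arXiv:2111.04219.

Lipton, R. J. and Tarjan, R. E. (1980). Applications of a planar separator theorem. *SIAM J. Comput.* 9, 615–627.

Luedtke, A. and Chambaz, A. (2017). Faster rates for policy learning. arXiv:1704.06431.

Luedtke, A. and van der Laan, M. J. (2016). Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. *Ann. Statist.* 44, 713–742.

Nar, B., Li, J., Ročková, V. and Toulis, P. (2026). Dynamic treatment on networks. arXiv:2605.06564.

Robins, J. M. (2004). Optimal structural nested models for optimal sequential decisions. In *Proceedings of the Second Seattle Symposium in Biostatistics*.

Viviano, D. (2019). Policy targeting under network interference. arXiv:1906.10258.

Whitehouse, J., Chen, Q., Austern, M. and Syrgkanis, V. (2025). Inference on optimal policy values and other irregular functionals via softmax smoothing. arXiv:2507.11780.

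## A Appendix: Proofs

### A.1 Proof of theorems in Section 3

We first work without a budget. Write $F(\theta)=\sup_\pi\sum_s\mathbb E_\xi y_s(\theta,A^\pi,\xi)$, so that $V(\beta)=F(\theta(\beta))/n$. Fix a unit vector $u\in\mathbb R^p$ and set

$$
\theta^x=\theta(\beta^*+xu)=\theta^0+x\dot\theta,\qquad |\dot\theta_s|\le2L .
$$

We repeatedly use the Efron–Stein bound: a function of $N$ independent variables that changes by at most $D$ in each has variance at most $ND^2/4$.

**Lemma A.1.**

1. *$F$ is $L$-Lipschitz in each $\theta_s$, and changing one $\theta_s$ changes $F$ by at most $3L$. The function $F(\theta)+L|\theta|^2/2$ is convex.*
2. *For any $B\subset S$, the increment $F(\theta'_B,\theta_{B^c})-F(\theta_B,\theta_{B^c})$ changes by at most $8L\,\partial B$ when $\theta_{B^c}$ changes.*
3. *For $|x|\le1/(2L^2)$, $\theta_s^x$ has a density $\mu_s^x$, and $\|\sqrt{\mu_s^x}-\sqrt{\mu_s^0}\|_2\le C|x|$.*

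*Proof.* The properties in part 1 hold for each regime by (A1), and suprema preserve them.

For part 2, modify each $y_s$ by setting the effects and treatments on the other side of the cut $(B,B^c)$ to fixed reference values. The total changes by at most $2L\,\partial B$. Following one regime on $B$ and another on $B^c$ is again a regime. So the modified supremum has the form $F_1(\theta_B)+F_2(\theta_{B^c})$, and its increments in $\theta_B$ do not depend on $\theta_{B^c}$. Four applications of the error bound give the claim.

For part 3, Hellinger distance is invariant under invertible affine maps. We therefore compare $Z_s$ with $(I+xK)Z_s+xz_0$, where $\|K\|,|z_0|\le L^2$. By (A2) and a change of variables, their root densities differ uniformly by at most $C|x|$. Both vanish outside a fixed ball. ∎

By Rademacher's theorem and part 3, $F$ is almost surely differentiable at $\theta^x$ for each such $x$. In particular $V$ is almost surely differentiable at $\beta^*$. Define

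$$
D_B(x)=\sum_{s\in B}\dot\theta_s^\intercal\nabla_sF(\theta^x),\qquad d_B(x)=\mathbb ED_B(x),\qquad g(x)=\mathbb EV(\beta^*+xu).
$$

Dominated convergence gives $\sum_Bd_B(x)=ng'(x)$ for any partition of $S$. Also put

$$
f_B(x)=F(\theta_B^x,0_{B^c}),\qquad \eta_B(h)=\frac{\partial B+\sqrt{|B|}}{h}+h|B| .
$$

Apply the convexity in part 1 to a perturbation supported on $B$, and then apply part 2. For $x<x'$ and $h=x'-x$, this gives almost surely

$$
D_B(x)-C\eta_B(h)\ \le\ \frac{f_B(x')-f_B(x)}h\ \le\ D_B(x')+C\eta_B(h). \tag{6}
$$

The middle term depends only on the covariates in $B$, and its standard deviation is at most $C\sqrt{|B|}/h$.

The next lemma bounds the chance that a block behaves as though its parameter had been shifted.

**Lemma A.2.** *Let $\mu=\prod_{s\in B}\mu_s$ and $\nu=\prod_{s\in B}\nu_s$ be product densities with $\|\sqrt{\mu_s}-\sqrt{\nu_s}\|_2^2\le\zeta\le1/8$. Suppose $H$ changes by at most $D$ in each coordinate. Then*

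$$
P_\mu\big\{H\le\mathbb E_\nu H+4D\zeta|B|+D\sqrt{|B|}\big\}\ \ge\ \tfrac12e^{-25\zeta|B|}.
$$

*Proof.* Let $E_s=\{\nu_s\le4\mu_s\}$, and let $\tilde\nu_s$ be $\nu_s$ conditioned on $E_s$. Off $E_s$ we have $\nu_s\le4(\sqrt{\nu_s}-\sqrt{\mu_s})^2$, so $\nu_s(E_s^c)\le4\zeta$. On $E_s$,

$$
\nu_s^2/\mu_s\le9(\sqrt{\nu_s}-\sqrt{\mu_s})^2+2\nu_s-\mu_s .
$$

Moreover $\int_{E_s}(2\nu_s-\mu_s)\le1$, because $\mu_s(E_s^c)\le\nu_s(E_s^c)$. Hence

$$
\int\tilde\nu_s^2/\mu_s\le\frac{1+9\zeta}{(1-4\zeta)^2}\le e^{25\zeta}.
$$

Replacing $\nu_s$ by $\tilde\nu_s$ one coordinate at a time changes the mean of $H$ by at most $4D\zeta|B|$. By Chebyshev's inequality, the stated event has probability at least $3/4$ under $\prod\tilde\nu_s$. By Cauchy–Schwarz, its probability under $\mu$ is at least $(9/16)e^{-25\zeta|B|}$. ∎

**Lemma A.3.** *There are constants $c_1>0$ and $C_1\ge1$ with the following property. Let $\tau\ge1$, $q=e^{-C_1\tau^2}$, $0<a\le c_1q$ and $|B|\le\tau^2/a^2$. Then*

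$$
d_B(a)\le q\,d_B(0)+(1-q)\,d_B(a/q)+C\{q\,\eta_B(a)+\eta_B(a/q)\}.
$$

*Proof.* Apply (6) with $x=a$ and $x'=a/q\ge2a$. Use its left inequality pointwise and its right inequality in expectation. With the variance bound, this gives

$$
D_B(a)\le d_B(a/q)+X,\qquad \mathbb E|X|\le C\eta_B(a/q). \tag{7}
$$

We next obtain a second bound on an event of probability $q$. Let $\Psi_s$ be the deterministic affine map that sends $\theta_s^a$ to $\theta_s^{2a}$. Its linear part is $\Gamma_s(\beta^*+2au)\Gamma_s(\beta^*+au)^{-1}=I+O(a)$. Consequently

$$
\Psi_s(\theta_s^{-a})=\theta_s^{2a}-\{I+O(a)\}\,2a\dot\theta_s=\theta_s^0+O(a^2).
$$

For $z\in(\mathbb R^k)^B$ define $H(z)=\{F(\Psi z,0_{B^c})-F(z,0_{B^c})\}/a$. It changes by at most $6L/a$ in each coordinate. By (6) and the Lipschitz property,

$$
D_B(a)\le H(\theta_B^a)+C\eta_B(a)
$$

and

$$
\mathbb EH(\theta_B^{-a})\le\frac{\mathbb E\{f_B(0)-f_B(-a)\}}a+Ca|B|\le d_B(0)+C\eta_B(a).
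$$

Apply Lemma A.2 with $\mu_s=\mu_s^a$, $\nu_s=\mu_s^{-a}$ and $\zeta=Ca^2$. Since $a^2|B|\le\tau^2$, for $C_1$ large enough the inequality

$$
D_B(a)\le d_B(0)+C\eta_B(a) \tag{8}
$$

holds with probability at least $q$. The law of $Z$ has no atoms, so (8) holds on some event of probability exactly $q$. Use (8) on that event and (7) on its complement, and take expectations. ∎

**Proof of Theorem 3.1.** Always $M_n\le C$. We may therefore assume that $\rho_n=b(r)/\sqrt{\log\log r}$ for some $r\le n$ exceeding a large constant. Set

$$
\tau^2=\frac{\log\log r}{2C_1},\qquad q=e^{-C_1\tau^2}=(\log r)^{-1/2}.
$$

*The recursion.* Take $r^{-1/5}\le a\le r^{-1/10}$. Then $r'=\tau^2/a^2$ lies in $[1,r]$, and $a/q\le\min(c_1,q/\tau)$. By (A3) there is a partition into blocks of size at most $r'$ with $\sum_B\partial B\le nb(r)a/\tau$.

Merge blocks of size at most $r'/2$ in pairs until at most one remains. This does not increase the cut and leaves at most $3n/r'$ blocks. Thus $\sum_B\sqrt{|B|}\le\sqrt3\,na/\tau$, and

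$$
\frac1n\sum_B\eta_B(h)\le\frac{3b(r)a}{\tau h}+h .
$$

Summing Lemma A.3 over the blocks gives

$$
g'(a)-g'(0)\le(1-q)\{g'(a/q)-g'(0)\}+Cq\,b(r)/\tau. \tag{9}
$$

Start from $a_0=r^{-1/5}$. We can apply (9) successively $N\ge\log r/(5\log\log r)$ times. Since $|g'|\le C$,

$$
g'(a_0)-g'(0)\le Cb(r)/\tau+Ce^{-qN}\le C\rho_n .
$$

The last step uses $qN\ge\sqrt{\log r}/(5\log\log r)$ and $b\ge1$.

*From derivatives to $M_n$.* Put $h=\sqrt p\,n^{-1/4}$, which is at most $a_0$. The function $g(x)+Cx^2$ is convex, so $g(h)-g(0)-hg'(0)\le Ch\rho_n$. Adding the same inequality for direction $-u$ gives

$$
\mathbb E\{V(\beta^*+hu)+V(\beta^*-hu)-2V(\beta^*)\}\le Ch\rho_n. \tag{10}
$$

For large $C$, the function

$$
W(e)=V(\beta^*+e)-V(\beta^*)-\nabla V(\beta^*)^\intercal e+C|e|^2
$$

is convex, nonnegative, and zero at the origin. Hence $W(e)/|e|$ is nondecreasing along rays. The ball of radius $n^{-1/4}$ lies in the convex hull of the points $\pm hu_i$, where $u_1,\dots,u_p$ are the coordinate vectors. Therefore

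$$
M_n\le n^{1/4}\sum_{i=1}^p\{W(hu_i)+W(-hu_i)\}+Cn^{-1/4}.
$$

Take expectations and use (10) and $\rho_n\ge(\log\log n)^{-1/2}$. This proves the theorem without a budget.

*Budgets.* Lemma A.1(1), almost sure differentiability, and the last step of the argument remain valid under a budget. It suffices to prove (10).

Let $V_\ell$ be the unconstrained optimal value for outcomes $y_s-\ell c_s$. Since regimes may be randomized, the constrained value is concave in the budget. It is also nondecreasing and bounded by $L$ in absolute value. It therefore has a supergradient in $[0,2L^2]$ at $\bar c$, which gives

$$
V(\beta)=\min_{0\le\ell\le2L^2}\{V_\ell(\beta)+\ell\bar c\}.
$$

Each $V_\ell(\beta^*)$ has variance at most $C/n$ and is $1$-Lipschitz in $\ell$. A grid of spacing $n^{-1/3}$ yields

$$
\mathbb E\sup_\ell|V_\ell(\beta^*)-\mathbb EV_\ell(\beta^*)|\le Cn^{-1/3}.
$$

Let $\ell_0$ minimize $\mathbb EV_\ell(\beta^*)+\ell\bar c$. The left side of (10) is then at most its counterpart for $V_{\ell_0}$, plus $Cn^{-1/3}$. The unconstrained result applies to $V_{\ell_0}$, and $n^{-1/3}\le Ch\rho_n$. ∎

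**Proof of Theorem 3.2, part 1.** Let the $Z_s$ have density $\frac{15}{16}(1-z^2)^2$ on $[-1,1]$. Put $\theta_s=\beta+Z_s$ and $\kappa=\rho/(40\sqrt m)$. Use stages $0,\dots,J$, treatments in $\{-1,1\}$, and total outcome

$$
\sum_s\theta_s(1+\kappa A_{s,0})
-20\kappa\sum_{j=0}^{J-1}\lambda_j\sum_s|A_{s,j+1}-A_{s,j}|
-\sum_{j=1}^J\sum_{\{s,s'\}}w^{(j)}_{ss'}|A_{s,j}-A_{s',j}| .
$$

The two penalties are a switching cost and a cost of disagreeing with other locations. Divide each pair term equally between its two locations. Outside $[-2,2]$, truncate $\theta_s$ smoothly so that it is bounded by $3$, with first two derivatives bounded by $2$. Since $\sum_j\lambda_j<4$, (A1)–(A2) hold with $L=10$. For $|\beta|\le1$ the truncation is inactive, and each $v(\pi,\cdot)$ is affine.

*Reduction to a tree.* Suppose that at stage $j\ge1$ a level-$j$ block has a nonempty minority set $B$, breaking a tie arbitrarily. Reversing the stage-$j$ treatments on $B$ saves at least $2\rho\lambda_j|B|$ by (3). The switching cost rises by at most

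$$
40\kappa(\lambda_{j-1}+\lambda_j)|B|\le(1+m^{-1/2})\rho\lambda_j|B|,
$$

which is smaller. So an optimal allocation gives a common stage-$j$ treatment $\sigma_Q$ to each level-$j$ block $Q$. It follows that $V(\beta)=\beta+\bar Z+\kappa U(\beta)$, where

$$
nU(\beta)=\max_\sigma\Big\{\sum_s\theta_s\sigma_{\{s\}}-\sum_{Q\ne S}\Lambda_Q|\sigma_Q-\sigma_{\mathrm{parent}(Q)}|\Big\} \tag{11}
$$

and $\Lambda_Q=20\,m^{j/2}\sqrt{\log(j+2)}$ for $Q$ at level $j$.

Let $2x_Q$ be the advantage of $\sigma_Q=1$ over $\sigma_Q=-1$ within the subtree rooted at $Q$. Maximizing over each child gives

$$
x_{\{s\}}=\theta_s,\qquad x_Q=\sum_{Q'\text{ child of }Q}\max\{-\Lambda_{Q'},\min(x_{Q'},\Lambda_{Q'})\}.
$$

If $|x_Q|<\Lambda_Q$, then $Q$ agrees with its parent in every maximizer. Call $s$ *attached* if this inequality holds for all blocks $Q\ne S$ containing $s$.

*Most locations are attached.* Each $x_Q$ is an odd function of $\theta$, and it is nondecreasing and $1$-Lipschitz in each coordinate. For $0\le\beta\le\delta$ and $Q$ at level $j$, this implies $0\le\mathbb Ex_Q\le m^j\delta\le12m^{j/2}$. Hence $\Lambda_Q-\mathbb Ex_Q\ge5m^{j/2}\sqrt{\log(j+2)}$. The bounded differences inequality gives

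$$
P(|x_Q|\ge\Lambda_Q)\le2(j+2)^{-25/2}.
$$

Summing over $j$, each location is attached with probability at least $0.9$.

*The kink.* Wherever the derivative of $x_S$ in $\beta$ exists, it is at least the number of attached locations. Thus $\mathbb Ex_S\ge0.9n\beta$. Also $\operatorname{Var}x_S\le n$. For $\delta/2\le\beta\le\delta$, Chebyshev's inequality gives $P(x_S\le0)\le5.4^{-2}<0.1$. So, with probability at least $0.8$, a given location has $\sigma_{\{s\}}=1$ in every maximizer.

The derivative of $U$, where it exists, is the average of these treatments. Hence $(\mathbb EU)'\ge0.6$ almost everywhere on $[\delta/2,\delta]$. Since $\mathbb EU$ is even and convex, $\Delta=U(\delta)+U(-\delta)-2U(0)$ has mean at least $0.6\delta$. Since $U$ is convex and $1$-Lipschitz, $0\le\Delta\le2\delta$. Therefore $P(\Delta\ge\delta/5)\ge1/5$, which is (4). ∎

**Proof of Theorem 3.2, part 2.** Take $\rho=c\rho_n$. Set $w^{(j)}_{ss'}=2\rho\lambda_j2^{-j}$ for distinct locations in the same level-$j$ block, and let $w=\sum_jw^{(j)}$. Then (3) holds, and the row sums are at most $8\rho\le1$.

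For $2^j\le r<2^{j+1}\le n$, the level-$j$ partition gives

$$
\varepsilon(r)\le2\rho\sum_{i>j}\lambda_i\le Cc\,\rho_n\sqrt{\log(j+2)/r}.
$$

By (1) and $b\ge1$, we have $\rho_n\sqrt{\log(j+2)}\le Cb(r)$. For $r\ge n$, $\varepsilon(r)=0$. So (A3) holds if $c$ is small. ∎

**Remark (one stage suffices).** With $m=2$, represent each block at level $j\ge1$ by a group of $n_j=\lceil2^{3j/4}\rceil$ new locations. The original locations are the level-$0$ groups, and the total number of locations is at most $C2^J$. Spread weight $\kappa\Lambda_Q$ evenly over the pairs joining the group of $Q$ to that of its parent. A level-$j$ location then has external weight at most $e_j=C\kappa2^j\lambda_j/n_j$. Give each pair within its group weight $3e_j/n_j$.

Use a single stage, the penalty $\sum_{\{s,s'\}} w_{ss'}|A_s-A_{s'}|$, and rewards $\theta_s(1+\kappa A_s)$ at the original locations only. Reversing a minority again improves the outcome, so the problem reduces to (11). Take subtrees rooted at level $j$ as clusters and all higher locations as singletons. This cuts weight at most $C\kappa2^J\sum_{i\ge j}\lambda_i$, so (A3) holds as before. Thus (4) and Theorem 4.2 hold, with different constants, for one binary decision per location.

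### A.2 Proof of theorems in Section 4

**Proof of Theorem 4.1.** Each coordinate of $\nabla V(\beta^*)$ is within $M_n$ of a difference quotient with step $n^{-1/4}$. That quotient has standard deviation at most $Cn^{-1/4}$. Theorem 3.1 therefore gives

$$
\mathbb E|\nabla V(\beta^*)-G_n|\le C\rho_n .
$$

Together with the definition of $M_n$, this shows that

$$
V(\beta')-V(\beta'')=G_n^\intercal(\beta'-\beta'')+O_P(\rho_n/\sqrt n)
$$

whenever $\beta'$ and $\beta''$ are within $O_P(n^{-1/2})$ of $\beta^*$. This proves the expansion in part 1 and the statement following Corollary 4.3.

Put $e=\hat\beta-\beta^*$ and $h=|e|+n^{-1/2}$. With probability tending to one, $2h\le n^{-1/4}$. On that event, for every $|z|=h$,

$$
\hat G^\intercal z-Ch^2\le V(\hat\beta+z)-V(\hat\beta)\le\nabla V(\beta^*)^\intercal z+3hM_n .
$$

The left inequality uses the near-optimality of $\hat\pi$ and the bounded Hessian of $v(\hat\pi,\cdot)$. Thus $|\hat G-\nabla V(\beta^*)|\le3M_n+Ch$, which completes part 1. Similarly,

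$$
V(\beta^*)-v(\hat\pi,\beta^*)\le V(\beta^*)-V(\hat\beta)+\hat G^\intercal e+Ch^2\le4hM_n+Ch^2 .
$$

This is part 2. Part 3 follows from parts 1 and 2 and Slutsky's lemma, applied along subsequences on which the bounded sequence $G_n$ converges. ∎

**Proof of Theorem 4.2.** Given $Z$, the trial is a normal linear regression with regressors $1+\kappa A_{s,0}$. Their sum of squares is nonrandom and lies between $n/4$ and $9n/4$. Under $\beta=h/\sqrt n\in[-1,1]$, the statistic $\sqrt n\hat\beta$ is sufficient and has law $N(h,\sigma_n^2)$, with $2/3\le\sigma_n\le2$.

*Part 1.* Since $v(\pi,\cdot)$ is affine, the regrets of any regime at $\delta$ and $-\delta$ sum to

$$
V(\delta)+V(-\delta)-2v(\pi,0)\ \ge\ V(\delta)+V(-\delta)-2V(0).
$$

On the event in (4), one of the two is therefore at least $c\rho/\sqrt n$. The conditional laws of the data at $\pm\delta$ have total variation distance at most $1-c$. So the two conditional probabilities of incurring this regret sum to at least $c$. Integrate over the event in (4).

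*Part 2.* We use analyticity, as Blumenthal and Cohen (1968) did for unbiased estimation. Suppose $\tilde V$ is regular with limit $\mathcal L$. By a diagonal argument, choose realizations of $Z$ in the events (4) along which the conditional laws converge for every rational $h$.

The functions $\psi_n(h)=\sqrt n\{V(h/\sqrt n)-V(0)\}$ are uniformly Lipschitz. Along a subsequence they converge locally uniformly to a Lipschitz function $\psi$ with

$$
\psi(0)=0,\qquad\psi(12)+\psi(-12)>0. \tag{12}
$$

Choose $t\ne0$ at which the characteristic function $\varphi$ of $\mathcal L$ is nonzero. Put

$$
\chi_n^\pm(h)=\mathbb E_{h/\sqrt n}\big[\exp\{\pm it\sqrt n(\tilde V-V(0))\}\mid Z\big],\qquad |h|\le\sqrt n.
$$

By sufficiency, each is the convolution of a normal density with a function bounded by one. It therefore extends to an entire function with $|\chi_n^\pm(h)|\le\exp\{2(\operatorname{Im}h)^2\}$.

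Montel's theorem gives entire subsequential limits $\chi^\pm$ obeying the same bound. Regularity and continuity imply $\chi^\pm(h)=\varphi(\pm t)e^{\pm it\psi(h)}$ for real $h$. Hence $\chi^+\chi^-$ is a nonzero constant, and $\chi^+$ has no zeros. By Hadamard's factorization theorem, $\chi^+$ is the exponential of a polynomial of degree at most two. So $\psi$ is such a polynomial. Being Lipschitz, it is affine, which contradicts (12). ∎

**Proof of Corollary 4.3.** Since $b\ge1$ is nondecreasing, (5) is equivalent to $\rho_n\to0$. If (5) fails, $\rho_n$ is bounded away from zero. Apply Theorem 4.1 for the positive statements. For the negative statements, apply Theorem 4.2 to the networks in Theorem 3.2(2). These trials satisfy (A4), because $\sigma_n^{-2}=1+\kappa^2$ and $\rho_n$ converges. ∎

### A.3 Proof of the corollary in Section 5

Constants here may also depend on $d$, $\gamma$, $\omega$, the normalization of the weights, and the excluded minor.

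*Part 1.* A planar graph can be split into components of size at most $r$ by deleting $Cn/\sqrt r$ vertices (Lipton and Tarjan, 1980). The same recursive use of separators applies to graphs excluding a fixed minor (Alon, Seymour and Thomas, 1990). Make each deleted vertex a singleton block. Since row sums are at most one, $\varepsilon(r)\le C/\sqrt r$. For the contagion example, also delete all vertices within the interaction range of the separator.

*Upper bounds in parts 2 and 3.* Partition the grid by a randomly shifted lattice of cubes of side $\ell=\lfloor r^{1/d}\rfloor$. Write $w(x)$ for the weight at displacement $x$. Averaging over the shift gives

$$
\varepsilon(r)\le C\sum_{x\in\mathbb Z^d\setminus\{0\}}w(x)\min(1,|x|/\ell).
$$

This is at most $C/\sqrt r$ in the regular cases of part 2. In part 3 it is at most $C\{\log\log(r+15)\}^\omega/\sqrt r$. Apply Theorems 3.1 and 4.1.

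*Lower bounds.* Use dyadic cubes, so that $m=2^d$. In each case below, $\sum_jw^{(j)}\le w$ if $c'$ is small.

- If $\gamma<3d/2$, give each pair in a level-$j$ cube weight $c'2^{-j\gamma}$. The left side of (3) is at least $c'2^{j(d-\gamma)}|B|/2$. Thus (3) holds with constant $\rho$.
- If $d\ge3$, give each nearest-neighbor pair in a level-$j$ cube weight $c'2^{-j/4}$. By the edge-isoperimetric inequality, at least $c2^{-j}|B|$ such pairs leave $B$. Since $5/4<d/2$, (3) again holds with constant $\rho$.
- In part 3, give each pair in a level-$j$ interval weight $c'2^{-3j/2}\{\log(j+2)\}^\omega$. Then (3) holds with $\rho=c(\log\log n)^{\min(\omega-1/2,\,0)}$.

Theorem 4.2 gives the stated conclusions. ∎
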